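\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\te}{\theta}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Identification of fractional differential equations]{On identification of fractional differential equations from two consecutive observations}
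\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M09; Secondary 60G22, 60H10, 60F10}
\keywords{Fractional Brownian motion, multiplicative noise, low frequency observations, identifiability, pseudo-likelihood}

\begin{abstract}
Consider a multidimensional elliptic equation driven by a fractional Brownian motion with Hurst parameter $H>1/2$, of Ornstein--Uhlenbeck type outside a compact set. We show that the stationary law of two consecutive observations, at any fixed step, determines the drift and the symmetric or triangular diffusion matrix. Three observations recover a general non-trapping diffusion matrix up to a constant orthogonal factor. As a consequence, the pairwise pseudo-likelihood of Chronopoulou and Tindel yields a strongly consistent estimator.
\end{abstract}

\maketitle

\section{Introduction}

The first part of this introduction explains where the question comes from and what we prove. The second part records what the method leaves unanswered.

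\subsection{Motivations and outline of the results}

Suppose that one path of the $\R^m$-valued equation
\begin{equation}\label{eq:sde}
dY_t=\mu(Y_t)\,dt+\si(Y_t)\,dB_t
\end{equation}
is observed at the times $t_i=i\tau$, with a step $\tau>0$ which is not small. Before estimating $\mu$ and $\si$, one has to know whether such data determine them at all. When $B$ is a Brownian motion, the information is carried by the law of two consecutive observations, and the task is to recover a generator from its semigroup at time $\tau$. Spectral theory achieves this for scalar diffusions \cite{GHR} and for reversible reflected diffusions with a scalar diffusivity \cite{Ni}.

\smallskip

In this article $B$ is an $m$-dimensional fractional Brownian motion (fBm) with known Hurst parameter $H\in(1/2,1)$. Its coordinates are thus independent centered Gaussian processes with $B_0=0$ and $\be|B^j_t-B^j_s|^2=|t-s|^{2H}$. There is no semigroup, and the likelihood does not factorize. For coefficients depending on a parameter $\te$, Chronopoulou and Tindel \cite{CT} proposed to maximize one of the functions
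\begin{equation}\label{eq:pl}
\ell_n(\te)=\sum_{i=1}^n\ln f(t_i,Y_{t_i};\te),\qquad
\tilde\ell_n(\te)=\sum_{i=1}^n\ln f(t_i,t_{i+1},Y_{t_i},Y_{t_{i+1}};\te),
\end{equation}
built from the densities of one and of two observations. They showed how to compute $\ell_n$. They left open the long time behavior of these sums, and the question of whether the limit singles out the true parameter.

\smallskip

The ergodic side of this program has since advanced a great deal. Convergence to equilibrium holds for multiplicative noise \cite{HO,DPT}, and stationary densities have been studied in detail for additive noise \cite{LPS}. Consistent estimators from discrete data are given in \cite{NT,PTV,HR}. These three articles share two restrictions:
\begin{itemize}
\item The noise is additive.
\item Identifiability is assumed, and is checked only on special families.
\end{itemize}
We refer to \cite{ABP} for a recent survey. To our knowledge, no consistent estimator is available in the literature for equations with non-commuting noise vector fields observed along one path at a fixed step.

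\smallskip

We remove both restrictions for equations which are linear at infinity. Here is an informal version of our results.

\begin{theorem}\label{thm:intro}
Let $H>1/2$, $\tau>0$ and $m\ge1$. Consider equations \eqref{eq:sde} with smooth coefficients and invertible $\si$, which reduce to a reversible Ornstein--Uhlenbeck equation outside a compact set. Neither this set nor the linear equation is supposed to be known.

\smallskip\noindent
\emph{(i)} Among equations with a symmetric positive definite $\si$, the stationary law of $(Y_0,Y_\tau)$ determines the functions $\mu$ and $\si$. The same holds among equations whose $\si$ is lower triangular with positive diagonal.

\smallskip\noindent
\emph{(ii)} Among equations satisfying a non-trapping condition, which is automatic for $m\le2$, the stationary law of $(Y_0,Y_\tau,Y_{2\tau})$ determines $\mu$, and determines $\si$ up to a constant orthogonal matrix.

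\smallskip\noindent
\emph{(iii)} On any compact family of equations as in \emph{(i)}, possibly infinite dimensional, the maximizer of $\tilde\ell_n$ converges almost surely to the true equation. The same holds for triples in case \emph{(ii)}.
\end{theorem}

The precise statements are Theorems \ref{thm:ident} and \ref{thm:cons}. They involve no contraction, gradient structure or smallness on the compact set, so that several equilibria, limit cycles and chaotic drifts are allowed. Two observations are needed in general, since $\ell_n$ can fail to separate two equations. Item (ii) is false for It\^o diffusions, whose law depends on $\si$ only through $\si\si^*$.

\smallskip

The proof borrows the principle of the high velocity method in inverse scattering \cite{EW}. Weighting the observations by an exponential of size $R$ makes the path cross the nonlinear region at time $0$, with a speed of order $R$. The crossing lasts a time $1/R$. Bending the noise during this time costs $R^{2H}$ on the logarithmic scale, while the weight can only repay an amount of order $R$. Since $2H>1$, the noise stays straight, and the path follows an integral curve of $\si(\cdot)v$ for a vector $v$ of our choice. In the logarithm of the Laplace transform of the observations, the order $R^2$ then gives the linear equation, the order $R$ gives $\si$, and a comparison at order $1$ gives $\mu$.

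The main estimate excludes long stays in the nonlinear region. It uses Gaussian isoperimetry in the manner of Cass, Litterer and Lyons \cite{CLL} (see also \cite{BGW} for recent work on tails), except that we measure the driving path modulo linear functions. This produces tails lighter than Gaussian for the difference between $Y$ and the linear solution.

\smallskip

Section \ref{sec:prel} gathers our hypotheses and tools. The coefficients are identified in Section \ref{sec:laplace}, consistency is proved in Section \ref{sec:lik}, and Section \ref{sec:ex} contains examples.

\subsection{Remaining open problems}

The linear behavior at infinity is essential to our argument, and we do not treat general dissipative coefficients. Since the coefficients are read from the tails of the law, we also obtain no rate of convergence for the estimator.

Three further questions remain. We do not know whether pairs suffice in item (ii), nor whether the non-trapping condition can be dropped when $m\ge3$. Finally, for $H<1/2$ the balance between $R^{2H}$ and $R$ is reversed, so that a different analysis is needed.

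\section{Preliminaries and notations}\label{sec:prel}

\begin{notation}
We set $\beta=(2H+1)/4\in(1/2,H)$, $p=1/\beta<2$ and $\al=2/(2H+1)<1$. For a path $x$ on an interval $J$, we write $\|x\|_{p,J}$ for its $p$-variation seminorm, $\|x\|_{1,J}$ for its total variation, $[x]_{\beta,J}$ for its $\beta$-H\"older seminorm and $\osc(x;J)=\sup_{s,t\in J}|x_t-x_s|$. The positive constants $c,C$ are deterministic and may change from line to line.
\end{notation}

\subsection{Differential equations driven by fBm}

Integrals against $B$ are Young integrals. Our standing assumption is the following.

\begin{hypothesis}\label{hyp}
The maps $\mu:\R^m\to\R^m$ and $\si:\R^m\to\R^{m,m}$ are smooth, and $\si(x)$ is invertible for all $x$. Moreover:

\smallskip\noindent
\emph{(i)} Outside a closed ball $D=\{|x|\le r_0\}$ we have $\mu(x)=-Ax$ and $\si(x)=\Sigma$, where $A,\Sigma$ are constant matrices and $\Sigma^{-1}A\Sigma$ is symmetric positive definite.

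\smallskip\noindent
\emph{(ii) (Non-trapping.)} For every $v\ne0$, all forward orbits of the vector field $x\mapsto\si(x)v$ are unbounded.
\end{hypothesis}

Condition (ii) is verified in Section \ref{sec:ex} for the cases mentioned in Theorem \ref{thm:intro}. We say that the equation is in \emph{reduced form} if $\Sigma=\id$ and $A$ is diagonal. This is achieved by replacing $(Y,B)$ with $(O^*\Sigma^{-1}Y,O^*B)$ for a suitable orthogonal matrix $O$, a change which preserves Hypothesis \ref{hyp}.

We use two standard facts on Young equations.

\begin{proposition}\label{prop:young}
\emph{(1)} Consider an equation whose vector fields are smooth, with bounded derivatives of all positive orders. Its solution is a $C^1$ function of the initial point and of the driving path, for the $p$-variation norm. This function is bounded and Lipschitz on bounded sets, with bounds independent of the time interval. It is also continuous in the vector fields.

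\smallskip\noindent
\emph{(2)} Under Hypothesis \ref{hyp}, let $y$ solve \eqref{eq:sde} with driver $x$ on an interval $J$ of bounded length. For every $N$ there is $C_N$, independent of the initial point, such that the derivatives of $y_t$ of orders $1,\ldots,N$ with respect to $x$, for the $\beta$-H\"older norm, are bounded by $\cz=C_N\exp(C_N[x]_{\beta,J}^{p})$. The first derivative in the direction $h$ is $\int_{\inf J}^tK_{s,t}\,dh_s$, where $K_{t,t}=\si(y_t)$ and $[K_{\cdot,t}]_\beta\le\cz$.
\end{proposition}

For (1), in which time counts as a component of the driver, see \cite{Le} and \cite[Chapters 10--11]{FV}. Item (2) is the estimate of \cite{HN,NS} applied to $(t,e^{At}y_t)$, which solves an equation with bounded smooth coefficients.

\smallskip

Through the Mandelbrot--Van Ness representation, the pair formed by $Y_t$ and the past of the underlying Wiener process is Markov. A \emph{generalized initial condition} is a law for this pair whose second marginal is the Wiener measure. The main theorem of \cite{DPT} applies to smooth coefficients with bounded derivatives such that $\si,\si^{-1}$ are bounded and $x\cdot\mu(x)\le C-c|x|^2$. It gives the following.

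\begin{proposition}\label{prop:dpt}
Under Hypothesis \ref{hyp} there is an invariant generalized initial condition. Let $\bar Y$ be the corresponding solution. For any generalized initial condition with $\be|Y_0|^2<\infty$ there is $C$ such that
\[
\big\|\mathrm{Law}((Y_{t+s})_{s\ge0})-\mathrm{Law}((\bar Y_s)_{s\ge0})\big\|_{\rm TV}\le Ct^{-1/9},\qquad t\ge1.
\]
\end{proposition}

We extend $\bar Y$ and $B$ to $t\in\R$, and call $\bar Y$ the stationary solution. It need not be a function of $B$.

\subsection{Gaussian techniques}

The Cameron--Martin space $\ch$ of $(B_t)_{t\in\R}$ consists of the paths $h_t=\be[B_t\Lambda]$, with $\Lambda$ in the first chaos and $\|h\|_\ch^2=\be\Lambda^2$. By the spectral representation of $B$, these paths are absolutely continuous and
\[
\|h\|_\ch^2=c\iint_{\R^2}|\dot h_t-\dot h_s|^2\,|t-s|^{-2H}\,ds\,dt.
\]
Cut a unit interval $I$ into $N$ equal cells, and let $h^N$ be the linear interpolation of $h$. On a cell $J$, Jensen's inequality gives $\int_J|\dot h-\dot h^N|^2\le N\iint_{J^2}|\dot h_t-\dot h_s|^2$. Summing over the cells yields the first of the bounds
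\begin{equation}\label{eq:cm}
\|h-h^N\|_{1,I}\le CN^{1/2-H}\|h\|_\ch,\qquad \|h\|_{1,J}\le|J|^H\|h\|_\ch .
\end{equation}
The second one holds on any interval $J$, by duality. Indeed, $\int_J\varphi\cdot dB$ has variance at most $|J|^{2H}$ when $|\varphi|\le1$, since the covariance kernel $c_H|t-s|^{2H-2}$ of $\dot B$ is positive. Here $c_H=H(2H-1)$.

\smallskip

Fix $K$ so large that $B$ belongs with probability at least $1/2$ to the compact set
\[
\ca=\{w:\ w_0=0,\ [w]_{\beta,[j,j+1]}\le K(1+|j|)\text{ for all }j\in\mathbb Z\}.
\]
For a path $x$ set $\rr(x)=\inf\{\|h\|_\ch:x-h\in\ca\}$. The infimum is attained when finite. Borell's inequality \cite{Bo} gives $\bp(\rr(B)>r)\le e^{-r^2/2}$, hence
\begin{equation}\label{eq:borell}
\be\,e^{\rr(B)^2/4}\le2 .
\end{equation}

\smallskip

We now turn to the linear equation in reduced form. Let $\la_*>0$ be the smallest eigenvalue of $A$. For a continuous path $x$ of polynomial growth, define $\cx(x)_t=\int_{-\infty}^te^{-A(t-s)}dx_s$ by integration by parts, so that
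\begin{equation}\label{eq:ou}
|\cx(x)_t|\le C\sum_{j\ge0}e^{-\la_*j}\osc(x;[t-j-1,t-j]).
\end{equation}
We set $X=\cx(B)$. Its coordinates are independent, and the one associated with an eigenvalue $\la$ has covariance
\[
\rho_\la(t)=\frac{c_H}{2\la}\int_\R e^{-\la|u|}|t-u|^{2H-2}\,du=\la^{-2H}\rho_1(\la t).
\]

\begin{lemma}\label{lem:rho}
The function $\rho_\la$ is $C^1$, and $\rho_\la'<0$ on $(0,\infty)$. Set
\[
\ka_\la=\frac{\rho_\la(\tau)}{\rho_\la(0)},\qquad g_\la(t)=\rho_\la(t-\tau)-\ka_\la\rho_\la(t),\qquad \varpi(t)=\min(|t|,|t|^{2H-2}).
\]
Then $e^{-\la\tau}<\ka_\la<1$ and $g_\la'(0)>0$. Moreover $|g_\la|\le C\varpi$ on $\R$, and $g_\la\ge c\varpi$ on $\R_+$.
\end{lemma}

\begin{proof}
We drop the index $\la$. The function $\rho$ is even and comparable to $(1+|t|)^{2H-2}$. Its derivative
\[
\rho'(t)=-\frac{c_H}2\int_0^\infty e^{-\la u}\big(|t-u|^{2H-2}-|t+u|^{2H-2}\big)\,du
\]
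is continuous, and negative for $t>0$. Thus $\ka<1$, $g(0)=0$ and $g'(0)=-\rho'(\tau)>0$. For $0<t\le\tau$ we have $\rho(t-\tau)>\rho(\tau)\ge\ka\rho(t)$, while $g(t)\ge(1-\ka)\rho(t)$ for $t\ge\tau$. The bounds on $g$ follow. Finally, $\rho(\tau)-e^{-\la\tau}\rho(0)$ is the covariance of $\int_{-\infty}^0e^{\la s}dB^1_s$ and $\int_0^\tau e^{-\la(\tau-s)}dB^1_s$, which is positive.
\end{proof}

We write $\ka$ and $g(t)$ for the diagonal matrices with entries $\ka_\la$ and $g_\la(t)$, where $\la$ runs over the diagonal of $A$.

\subsection{Integral curves of the noise fields}

Assume Hypothesis \ref{hyp} in reduced form. Let $v\ne0$, let $b$ be a smooth vector field supported in $D$, and denote by $\phi_u$ the flow of
\[
F=\si v+\ep b .
\]
The term $\ep b$ will only serve to compare two drifts.

\begin{lemma}\label{lem:flow}
\emph{(1)} There is $L$ such that $v\cdot\phi_L(x)\ge r_0+2$ whenever $x\in D$, $|v|=1$ and $\ep=0$.

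\smallskip\noindent
\emph{(2)} For $v\neq0$ and $\ep$ small enough, the limits $\Psi^\pm(x)=\lim_{u\to\pm\infty}(\phi_u(x)-uv)$ are reached after a time which is locally bounded in $(x,v,\ep)$. They are smooth in these variables. Each $\Psi^\pm$ is a diffeomorphism of $\R^m$ at bounded distance from the identity, and
\begin{equation}\label{eq:transport}
D\Psi^\pm(x)\,F(x)=v .
\end{equation}
\end{lemma}

\begin{proof}
Outside $D$ the orbits are straight lines, so an orbit which has left $D$ never returns. By non-trapping, for $x\in D$, $|v|=1$ and $\ep=0$ the inequality $v\cdot\phi_u(x)>r_0+2$ holds at some time, and then at all later times. This is an open condition on $(x,v)$, and compactness gives (1).

The inequality in (1) persists for small $\ep$ with $r_0+1$ in place of $r_0+2$. Hence the visits of any orbit to $D$ lie in a time interval of length $L/|v|$. This gives the existence and smoothness of $\Psi^\pm$, and the bound on $\Psi^\pm(x)-x$. The inverse map is $\xi\mapsto\phi_{\mp U}(\xi\pm Uv)$, with $U$ large. Differentiating $\Psi^\pm(\phi_u(x))=\Psi^\pm(x)+uv$ gives \eqref{eq:transport}.
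\end{proof}

\section{Asymptotic expression for the Laplace transform}\label{sec:laplace}

In this section $Y$ is the stationary solution. Until Section \ref{sec:ident} we assume Hypothesis \ref{hyp} in reduced form. We first compare $Y$ with $X$, then analyze fast crossings of $D$, and finally read off the coefficients.

\subsection{Some pathwise estimates}

For a solution $Y$ of \eqref{eq:sde} driven by a path $x$, define the increments of a path $Z$ by
\begin{equation}\label{eq:Z}
dY_t=-AY_t\,dt+dx_t+dZ_t .
\end{equation}
Thus $Z$ is constant on any interval where $Y$ stays outside $D$. The point of the next lemma is that the bound does not depend on the slope $V$.

\begin{lemma}\label{lem:cell}
There are $\ep_0,C>0$ with the following property. Let $|J|\le\ep_0$, and suppose that $x_t=Vt+w_t+k_t$ on $J$, with $V\in\R^m$, $w$ and $k$ continuous, and $\|w\|_{p,J}\le\ep_0$. Then every solution driven by $x$ satisfies
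\[
\osc(Z;J)\le C\,(1+\|k\|_{1,J}).
\]
\end{lemma}

\begin{proof}
Cut $J$ into at most $1+\|k\|_{1,J}/\ep_0$ intervals on which the variation of $k$ is at most $\ep_0$. It thus suffices to bound $\osc(Z;J)$ by a constant when $k=0$ and $\|w\|_{p,J}\le2\ep_0$.

We may assume that $Y$ meets $D$, for the first time at $s\in J$. Set $s'=s+L/|V|\le\infty$. On $[s,s']\cap J$ the driver $(x_t,t)$ has $p$-variation at most $L+3\ep_0$. By Proposition \ref{prop:young}(1), $Y$ is bounded there by a constant, and so is the oscillation of $Z$ by \eqref{eq:Z}.

Suppose that $s'\in J$, and let $v=V/|V|$. On $[s,s']$ the driver is within $3\ep_0$ of $(Vt,0)$, whose solution is the flow of $\si v$ run at speed $|V|$. For $\ep_0$ small, Lemma \ref{lem:flow}(1) gives $v\cdot Y_{s'}\ge r_0+1$. From $s'$ until the next visit to $D$ we have
\[
Y_t=e^{-A(t-s')}Y_{s'}+\int_{s'}^te^{-A(t-r)}V\,dr+\int_{s'}^te^{-A(t-r)}dw_r .
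\]
The scalar product of the middle term with $v$ is nonnegative. The sum of the two other terms is within $C\ep_0$ of $Y_{s'}$. Hence $v\cdot Y_t\ge r_0+1/2$ for $\ep_0$ small. There is no further visit to $D$ during $J$, and $Z$ is constant after $s'$.
\end{proof}

\begin{proposition}\label{prop:global}
Set $\Delta=Y-X$. Almost surely, for every decomposition $B=w+h$ with $w\in\ca$ and $h\in\ch$, we have
\begin{equation}\label{eq:global}
|\Delta_t|\le C\,(1+t^2+\|h\|_\ch^\al),\qquad t\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Cut $[j,j+1]$ into $N\ge C(1+j^2)$ equal cells, with $C$ so large that each cell has length at most $\ep_0$ and carries a $p$-variation of $w$ at most $\ep_0$. Apply Lemma \ref{lem:cell} on each cell, with $V$ the slope of $h^N$ and $k=h-h^N$ up to a constant. By \eqref{eq:cm},
\[
\osc(Z;[j,j+1])\le C\big(N+N^{1/2-H}\|h\|_\ch\big).
\]
With $N$ of order $1+j^2+\|h\|_\ch^\al$, the right side is at most $C(1+j^2+\|h\|_\ch^\al)$.

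Next, $\Delta_t=e^{-A(t-s)}\Delta_s+\int_s^te^{-A(t-r)}dZ_r$. The variables $\Delta_s$ are tight, so letting $s\to-\infty$ gives $\Delta=\cx(Z)$. We conclude by \eqref{eq:ou}.
\end{proof}

\subsection{Fast crossings of the nonlinear region}

Given $v\ne0$ and $q\in\R^m$, set
\[
q_-=q-g'(0)^{-1}v,\qquad q_0=-\ka(q_-+q),\qquad \Lambda=q_-\cdot X_{-\tau}+q_0\cdot X_0+q\cdot X_\tau .
\]
These choices ensure that the $C^1$ path
\[
\ga(t):=\be[X_t\Lambda]=g(t)\,q+g(-t)\,q_-
\]
satisfies $\ga(0)=0$ and $\dot\ga(0)=v$. Let $T=0$ if $q=0$, and $T=\tau$ otherwise. We call $(v,q)$ \emph{admissible} if $|\ga(t)|\ge c\varpi(t)$ for some $c>0$ and all $t\le T$.

\begin{lemma}\label{lem:adm}
The pair $(v,0)$ is admissible for every $v\ne0$. If $m\ge2$ and $v_1v_2\ne0$, then $(v,q)$ is admissible for all $q$ in a nonempty open set.
\end{lemma}

\begin{proof}
The first claim is the lower bound of Lemma \ref{lem:rho}. For the second, choose $q$ such that the first coordinate of $q_-$ and the second coordinate of $q$ vanish. Then $|\ga_1(t)|\ge c\varpi(t)$ for $t>0$, and $|\ga_2(t)|\ge c\varpi(t)$ for $t<0$. Since $|g|\le C\varpi$, nearby values of $q$ are admissible too.
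\end{proof}

Fix an admissible pair, and for $R\ge1$ define the probability
\[
d\bp_R=\exp\big(R\Lambda-\tfrac12R^2\be\Lambda^2\big)\,d\bp .
\]
Let $h^0_t=\be[B_t\Lambda]$. Then $\cx(h^0)=\ga$, and $\dot h^0=\dot\ga+A\ga$ is continuous with $\dot h^0_0=v$. Under $\bp_R$ the process $B-Rh^0$ is a fBm. We set $\rr=\rr(B-Rh^0)$, so that $\be_R\,e^{\rr^2/4}\le2$ and
\begin{equation}\label{eq:dec}
B=Rh^0+w+h,\qquad X=R\ga+\cx(w+h),\qquad w\in\ca,\quad\|h\|_\ch=\rr .
\end{equation}
Since $\ga(0)=0$, the law of $X_0$ under $\bp_R$ is a nondegenerate Gaussian law which does not depend on $R$. From now on, $o(1)$ denotes a quantity bounded, on the event under consideration, by a deterministic function of $R$ which tends to $0$ as $R\to\infty$.

\begin{lemma}\label{lem:cross}
For $R$ large, the following holds almost surely.

\smallskip\noindent
\emph{(1)} We have $R\sup_{[-\tau,T]}|\Delta|\le CR+\rr^2/8$. If $\rr\le R^\beta$, then $\sup_{[-\tau,T]}|\Delta|\le C$.

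\smallskip\noindent
\emph{(2)} Fix $M>0$, and then any large enough $U$. On the event $G=\{\rr\le R^\beta,\ |X_0|\le M\}$ we have $|\Delta_t|\le R^{-2}$ for $-\tau\le t\le-U/R$, and $Y_t\notin D$ for $U/R\le t\le T$. Moreover, on $G$ and for $|u|\le U$,
\begin{equation}\label{eq:resc}
X_{u/R}=X_0+uv+o(1),\qquad \|u\mapsto B_{u/R}-uv\|_{p,[-U,U]}=o(1).
\end{equation}
\end{lemma}

\begin{proof}
Set $\delta=(1-\al)/4$, and notice that $\beta<3/4<1-\delta$.

\smallskip\noindent
\textit{Step 1: Large values of $\rr$.} Suppose that $\rr>R^{1-\delta}$. By \eqref{eq:global} and \eqref{eq:dec},
\[
R\sup_{[-\tau,T]}|\Delta|\le C\big(R^{2-4\delta}+R\,\rr^{1-4\delta}\big)=o(1)\,\rr^2,
\]
because $(1-\delta)(1+4\delta)>1$. This proves (1) in this case. We assume $\rr\le R^{1-\delta}$ in the remaining steps.

\smallskip\noindent
\textit{Step 2: Visits to $D$ occur near time $0$.} Let $I=[-\ln^2R,T]$ and $\eta=R^{-\delta/2}$. By \eqref{eq:cm} and \eqref{eq:ou} we have $|\cx(w+h)_t|\le C(1+|t|+\rr)$. Together with \eqref{eq:global}, this gives $|Y_t-R\ga(t)|\le CR^{1-\delta}$ on $I$. Admissibility gives $R|\ga(t)|\ge cR^{1-\delta/2}$ for $t\in I$ with $|t|\ge\eta$. Hence the convex hull $J$ of $\{t\in I:Y_t\in D\}$, which may be empty, is contained in $[-\eta,\eta]$.

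The path $Z$ is constant on each component of $I\setminus J$, and $|\Delta|\le R$ at the left end of $I$. Therefore
\begin{equation}\label{eq:before}
|\Delta_t|\le R^{-2}\ \text{ for }-\tau\le t\le T\wedge\inf J,\qquad
\sup_{[-\tau,T]}|\Delta|\le R^{-2}+C\osc(Z;J).
\end{equation}

\smallskip\noindent
\textit{Step 3: Duration of the crossing.} Suppose that $J\ne\emptyset$, and set $l=R|J|$. Apply Lemma \ref{lem:cell} on $J$, with $V=Rv$ and $k_t=h_t+R(h^0_t-vt)$. By \eqref{eq:cm} and the continuity of $\dot h^0$,
\begin{equation}\label{eq:oscJ}
\|k\|_{1,J}+\osc(Z;J)\le C(1+\rr|J|^H)+o(1)\,l .
\end{equation}
Both endpoints of $Y|_J$ lie in $D$. Since $|J|=o(1)$, equation \eqref{eq:Z} gives $\sup_J|Y|\le C(1+l+\rr|J|^H)$. Now integrate \eqref{eq:Z} over $J$. The slope $Rv$ contributes $lv$, and all the other terms are bounded by the right side of \eqref{eq:oscJ}. Consequently
\[
l\le C(1+\rr|J|^H)=C(1+\rr R^{-H}l^H).
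\]
Young's inequality and \eqref{eq:oscJ} then yield
\begin{equation}\label{eq:length}
l+\osc(Z;J)\le C\big(1+(\rr R^{-H})^{1/(1-H)}\big).
\end{equation}
Since $H>1/2$,
\[
R\,(\rr R^{-H})^{1/(1-H)}=\rr^2\,(\rr/R)^{(2H-1)/(1-H)}=o(1)\,\rr^2 .
\]
Moreover, the right side of \eqref{eq:length} is bounded when $\rr\le R^\beta$. With \eqref{eq:before}, this proves (1).

\smallskip\noindent
\textit{Step 4: The event $G$.} For $|t|\le\eta$, the $p$-variation of $w+h$ between $0$ and $t$ is at most
\[
C|t|^\beta+R^{\beta-H}(R|t|)^H=o(1)(1+R|t|).
\]
The increment of $\cx(w+h)$ between $0$ and $t$ obeys the same bound, up to a constant factor. Hence $X_t=X_0+Rtv+o(1)(1+R|t|)$ for $|t|\le\eta$, and \eqref{eq:resc} follows. If $J\neq\emptyset$, then $|X|\le r_0+1$ at time $\inf J$ by \eqref{eq:before}. So $R|\inf J|$ is bounded in terms of $M$, and $l$ is bounded by \eqref{eq:length}. Thus $J\subset(-U/R,U/R)$ for $U$ large, which proves (2).
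\end{proof}

We can now evaluate the Laplace transform. For a smooth function $\chi$ tending to $+\infty$ at infinity, set
\[
\cl_R(\chi)=e^{-R^2\be\Lambda^2/2}\;\be\exp\Big(R\big(q_-\cdot Y_{-\tau}+q_0\cdot Y_0+q\cdot Y_\tau-\chi(Y_0)\big)\Big).
\]
This quantity involves three consecutive observations, and only two when $q=0$. With $\Psi^\pm$ associated with $F=\si v+\ep b$, define the bounded smooth function
\begin{equation}\label{eq:S}
S_\ep(x)=q_0\cdot\big(x-\Psi^-(x)\big)+q\cdot e^{-A\tau}\big(\Psi^+(x)-\Psi^-(x)\big),
\end{equation}
and write $S=S_0$.

\begin{proposition}\label{prop:laplace}
Let $(v,q)$ be admissible.

\smallskip\noindent
\emph{(1)} We have $\lim_{R\to\infty}R^{-1}\ln\cl_R(\chi)=\max(S-\chi)$.

\smallskip\noindent
\emph{(2)} Let $\tilde\cl_R$ correspond to the coefficients $(\mu+b,\si)$, with $b$ smooth and supported in $D$. For $x_*\in\R^m$ and $\chi=S+|\cdot-x_*|^2$,
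\[
\lim_{R\to\infty}\frac{\tilde\cl_R(\chi)}{\cl_R(\chi)}=\exp\big(\partial_\ep S_\ep(x_*)|_{\ep=0}\big).
\]
\end{proposition}

\begin{proof}
We have $\cl_R(\chi)=\be_R\,e^{R\Phi}$, where
\[
\Phi=q_-\cdot\Delta_{-\tau}+q_0\cdot\Delta_0+q\cdot\Delta_\tau-\chi(Y_0).
\]

\smallskip\noindent
\textit{Step 1: Restriction to $G$.} By Lemma \ref{lem:cross}(1),
\[
\be_R\big[e^{R\Phi};\,\rr>R^\beta\big]\le e^{CR}\,\be_R\big[e^{\rr^2/8};\,\rr>R^\beta\big]\le2e^{CR-R^{2\beta}/8},
\]
and $2\beta>1$. On $\{\rr\le R^\beta,|X_0|>M\}$ we have $\Phi\le C-\inf_{|y|\ge M-C}\chi(y)$. Given any $N$, we can therefore choose $M$ such that, for large $R$,
\begin{equation}\label{eq:offG}
\be_R\big[e^{R\Phi};\,G^c\big]\le e^{-NR}.
\end{equation}

\smallskip\noindent
\textit{Step 2: First order.} For $|\xi|\le M$, let $z^\ep_u(\xi)$ be the integral curve of $F$ equal to $\xi+uv$ for $u$ near $-\infty$. Take $U$ so large that these curves avoid $D$ for $|u|\ge U$ and small $\ep$. At the point $x=z^\ep_0(\xi)$ we have $\Psi^-(x)=\xi$ and $\Psi^+(x)=z^\ep_U(\xi)-Uv$. Hence the function $W_\ep(\xi):=(S_\ep-\chi)(z^\ep_0(\xi))$ is given by
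\begin{equation}\label{eq:W}
W_\ep(\xi)=q_0\cdot(z_0^\ep-\xi)+q\cdot e^{-A\tau}(z^\ep_U-Uv-\xi)-\chi(z_0^\ep).
\end{equation}
The path $y_u=Y_{u/R}$ solves
\[
dy_u=\si(y_u)\,dB_{u/R}+R^{-1}\mu(y_u)\,du,
\]
and $y_{-U}=X_0-Uv+o(1)$ on $G$. By \eqref{eq:resc} and Proposition \ref{prop:young}(1), $y_u=z^0_u(X_0)+o(1)$ for $|u|\le U$. Furthermore $|\Delta_{-\tau}|\le R^{-2}$, and if $q\ne0$ then $\Delta_\tau=e^{-A(\tau-U/R)}\Delta_{U/R}$. Comparing with \eqref{eq:W}, we get
\begin{equation}\label{eq:Phi}
\Phi=W_0(X_0)+o(1)\quad\text{on }G.
\end{equation}
The law of $X_0$ is fixed and has full support, and $\bp_R(\rr>R^\beta)\to0$. Thus $R^{-1}\ln\be_R[e^{R\Phi};G]$ tends to $\max_{|\xi|\le M}W_0(\xi)$. Since $z_0^0$ is a diffeomorphism, this maximum is $\max(S-\chi)$ for $M$ large. With \eqref{eq:offG}, this proves (1).

\smallskip\noindent
\textit{Step 3: Comparison of two drifts.} Realize the two stationary solutions $Y,\tilde Y$ with the same $B$, for instance as conditionally independent given $B$. The objects $X,\bp_R,G$ and $S$ are then common to both. On $G$ we have $|\tilde y_{-U}-y_{-U}|\le2R^{-2}$, and the equation for $\tilde y$ has the extra term $R^{-1}b(\tilde y_u)\,du$.

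View $y$ and $\tilde y$ as solutions of one equation with vector fields $(\si,\mu,b)$, and with drivers $(B_{u/R},u/R,0)$ and $(B_{u/R},u/R,u/R)$. Both drivers converge to $(uv,0,0)$, uniformly on $G$. Since the solution map is $C^1$,
\[
R(\tilde y_u-y_u)=\partial_\ep z^\ep_u(X_0)|_{\ep=0}+o(1),\qquad|u|\le U .
\]
As $\tilde\Delta-\Delta=\tilde Y-Y$, formula \eqref{eq:W} gives
\begin{equation}\label{eq:dPhi}
R(\tilde\Phi-\Phi)=\partial_\ep W_\ep(X_0)|_{\ep=0}+o(1)\quad\text{on }G .
\end{equation}

For our choice of $\chi$, the function $W_0$ has a unique maximum, equal to $0$, at the point $\xi_*$ such that $z^0_0(\xi_*)=x_*$. Take $M>|\xi_*|$ such that \eqref{eq:offG} holds with $N=1$ for both equations. By (1), the event $G^c$ does not affect the limit of the ratio. By \eqref{eq:Phi}, $X_0$ converges in probability to $\xi_*$ under the probability proportional to $e^{R\Phi}\mathbf 1_G\,d\bp_R$. Hence \eqref{eq:dPhi} shows that the ratio tends to $\exp(\partial_\ep W_\ep(\xi_*)|_{\ep=0})$. Finally $\nabla(S-\chi)(x_*)=0$, so this derivative equals $\partial_\ep S_\ep(x_*)|_{\ep=0}$.
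\end{proof}

\subsection{Identification of the coefficients}\label{sec:ident}

We now have what is needed for our main result.

\begin{theorem}\label{thm:ident}
Let $H\in(1/2,1)$ and $\tau>0$. Let $(\mu,\si)$ and $(\tilde\mu,\tilde\si)$ satisfy Hypothesis \ref{hyp}, with possibly different $A,\Sigma,D$, and let $Y,\tilde Y$ be their stationary solutions.

\smallskip\noindent
\emph{(i)} Suppose that the eigenvalues of $\si(x)^{-1}\tilde\si(x)$ are real and positive for every $x$. If $(Y_0,Y_\tau)$ and $(\tilde Y_0,\tilde Y_\tau)$ have the same law, then $\tilde\mu=\mu$ and $\tilde\si=\si$.

\smallskip\noindent
\emph{(ii)} In general, $(Y_0,Y_\tau,Y_{2\tau})$ and $(\tilde Y_0,\tilde Y_\tau,\tilde Y_{2\tau})$ have the same law if and only if $\tilde\mu=\mu$ and $\tilde\si=\si O$ for a constant orthogonal matrix $O$.
\end{theorem}

\begin{proof}
The ``if'' part of (ii) holds because $OB$ is a fBm. Assume from now on that the laws of pairs agree.

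\smallskip\noindent
\textit{Step 1: The linear part.} In the original coordinates, let $X_t=\int_{-\infty}^te^{-A(t-s)}\Sigma\,dB_s$. Since $\al<1$, relations \eqref{eq:global} and \eqref{eq:borell} give $\ln\be\,e^{R|Y_t-X_t|}=o(R^2)$ for fixed $t$. H\"older's inequality, used in both directions with an exponent tending to $1$, yields
\[
\lim_{R\to\infty}R^{-2}\ln\be\,e^{R(\xi\cdot Y_0+\xi'\cdot Y_\tau)}=\tfrac12\be(\xi\cdot X_0+\xi'\cdot X_\tau)^2,\qquad\xi,\xi'\in\R^m.
\]
So the law of the pair determines $\be[X_tX_0^*]=A^{-2H}\rho_1(tA)\Sigma\Sigma^*$ for $t=0$ and $t=\tau$. It therefore determines $\rho_1(\tau A)$. The matrix $A$ is diagonalizable with positive eigenvalues, and $\rho_1$ is injective on $\R_+$. Hence $\tilde A=A$, and then $\tilde\Sigma\tilde\Sigma^*=\Sigma\Sigma^*$.

Thus $O=\Sigma^{-1}\tilde\Sigma$ is orthogonal. In case (i) its eigenvalues are positive, so that $O=\id$. In case (ii) we replace $\tilde\si$ by $\tilde\si O^*$. A common change of coordinates now puts both equations in reduced form, with a common ball $D$. It does not alter the eigenvalues of $\si^{-1}\tilde\si$.

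\smallskip\noindent
\textit{Step 2: A transport equation.} Take $\chi=N|\cdot-x|^2$ in Proposition \ref{prop:laplace}(1), and let $N\to\infty$. This shows that $S=\tilde S$ for every pair $(v,0)$, and in case (ii) for every admissible pair $(v,q)$. On the other hand, \eqref{eq:transport} and \eqref{eq:S} give
\begin{equation}\label{eq:hj}
(q_0-\nabla S_\ep)\cdot(\si v+\ep b)=q_0\cdot v .
\end{equation}
When $q=0$, the right side is $v\cdot\ka g'(0)^{-1}v>0$. In this case, set $n_v=q_0-\nabla S$. This field is continuous in $v\ne0$, it is the same for both equations, and
\begin{equation}\label{eq:nv}
n_v(x)\cdot\si(x)v=n_v(x)\cdot\tilde\si(x)v>0,\qquad x\in\R^m,\ v\ne0 .
\end{equation}

\smallskip\noindent
\textit{Step 3: The diffusion matrix in case \emph{(i)}.} Fix $x$ and let $P=\si(x)^{-1}\tilde\si(x)$. Taking for $v$ an eigenvector of $P$ in \eqref{eq:nv} shows that every eigenvalue equals $1$. If $P\ne\id$, there are thus $v'$ and $v\ne0$ with $(P-\id)v'=v$ and $Pv=v$. Relation \eqref{eq:nv} at $v+sv'$ gives $n_{v+sv'}(x)\cdot\si(x)v=0$ for small $s\ne0$. Letting $s\to0$ contradicts \eqref{eq:nv}. Hence $\tilde\si=\si$.

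\smallskip\noindent
\textit{Step 4: The diffusion matrix in case \emph{(ii)}.} If $m=1$, then $\si$ and $\tilde\si$ are positive in reduced form and Step 3 applies. Let $m\ge2$, and fix $v$ with $v_1v_2\ne0$. Expression \eqref{eq:S} is affine in $q$. By Lemma \ref{lem:adm} we may identify its linear part, which shows that
\[
(2\ka-e^{-A\tau})\Psi^-+e^{-A\tau}\Psi^+
\]
is the same for both equations. Replacing $v$ by $-v$ exchanges $\Psi^+$ and $\Psi^-$. By adding and subtracting, we find that
\[
\ka(\Psi^-+\Psi^+)\qquad\text{and}\qquad(\ka-e^{-A\tau})(\Psi^--\Psi^+)
\]
are the same for both equations. Both matrices are invertible by Lemma \ref{lem:rho}. (The second one would vanish if $X$ were Markov.) Thus $\tilde\Psi^-=\Psi^-$, and \eqref{eq:transport} gives $\tilde\si v=(D\Psi^-)^{-1}v=\si v$. These vectors $v$ span $\R^m$, so $\tilde\si=\si$.

\smallskip\noindent
\textit{Step 5: The drift.} Let $b=\tilde\mu-\mu$ and $q=0$. By Proposition \ref{prop:laplace}(2), $\partial_\ep S_\ep|_{\ep=0}$ vanishes identically. Differentiating \eqref{eq:hj} in $\ep$, we obtain $n_v(x)\cdot b(x)=0$ for all $x$ and all $v\ne0$. If $b(x)\ne0$, the choice $v=\si(x)^{-1}b(x)$ contradicts \eqref{eq:nv}. Hence $b=0$.
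\end{proof}

\section{Convergence of the log-likelihood}\label{sec:lik}

We return to the statistical problem. Let $d\in\{2,3\}$ be the number of consecutive observations entering each term of the pseudo-likelihood.

\begin{hypothesis}\label{hyp:fam}
The set $\Theta$ is a compact metric space. For each $\te\in\Theta$ the coefficients $(\mu_\te,\si_\te)$ satisfy Hypothesis \ref{hyp}, with a common ball $D$. They are continuous in $\te$ for the locally uniform convergence of all derivatives. Moreover, for $\te\ne\te'$:

\smallskip\noindent
\emph{(i)} There is no constant orthogonal matrix $O$ with $(\mu_{\te'},\si_{\te'})=(\mu_\te,\si_\te O)$.

\smallskip\noindent
\emph{(ii)} If $d=2$, the eigenvalues of $\si_\te(x)^{-1}\si_{\te'}(x)$ are real and positive for all $x$.
\end{hypothesis}

Condition (i) only says that no equation is listed twice. By compactness, the bounds on the coefficients and on $\si_\te^{-1}$, as well as those of Proposition \ref{prop:young}, are uniform in $\te$.

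Let $Y(\te)$ be the solution starting from a fixed point $a$ at time $0$. For $i\ge1$ set
\[
\by_i(\te)=\big(Y_{t_i}(\te),\ldots,Y_{t_{i+d-1}}(\te)\big),
\]
and let $\bar\by(\te)$ be the same vector for the stationary solution.

\subsection{Convergence of the densities}

We first draw some consequences of Proposition \ref{prop:dpt}.

\begin{lemma}\label{lem:erg}
Assume Hypothesis \ref{hyp:fam}.

\smallskip\noindent
\emph{(1)} We have $\sup_{t\ge0,\te\in\Theta}\be|Y_t(\te)|^2<\infty$.

\smallskip\noindent
\emph{(2)} If $i\to\infty$ and $\te'\to\te$, then $\by_i(\te')$ converges in law to $\bar\by(\te)$.

\smallskip\noindent
\emph{(3)} The sequence $(\bar Y_{t_i}(\te))_{i\ge0}$ is ergodic. Every shift invariant property which holds almost surely for it also holds almost surely for $(Y_{t_i}(\te))_{i\ge0}$.
\end{lemma}

\begin{proof}
(1) Write $Y_t=e^{-At}a+\int_0^te^{-A(t-s)}(\Sigma\,dB_s+dZ_s)$. A unit interval $I$ can be cut into at most $1+[B]_{\beta,I}^p$ pieces on which the $p$-variation of $B$ is at most $1$. On each piece, $Z$ is constant until $Y$ meets $D$, and has bounded oscillation afterwards by Proposition \ref{prop:young}(1). Since $|e^{-A_\te t}|\le Ce^{-ct}$ uniformly in $\te$, the claim follows as in \eqref{eq:ou}.

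\smallskip

(2) Fix $\te$. Let $\mathcal P$ be the set of generalized initial conditions whose second moment is at most the bound in (1). It is convex, and complete for the total variation distance. Let $C(\pi)$ be the best constant in Proposition \ref{prop:dpt} for $\pi\in\mathcal P$. This is a finite supremum of norms of continuous affine functions of $\pi$. By Baire's theorem it is bounded on a ball around some $\pi_0$. For a small fixed $s>0$ this ball contains $\pi_s=(1-s)\pi_0+s\pi$ for every $\pi\in\mathcal P$, and $sC(\pi)\le C(\pi_s)+C(\pi_0)$. Thus $C(\pi)$ is bounded on $\mathcal P$.

Now fix $t\ge1$. Let $Y'$ solve the equation with parameter $\te$ and the same noise, starting from $Y_{t_i-t}(\te')$ at time $t_i-t$. The corresponding vector $\by_i'$ is within $Ct^{-1/9}$ of $\bar\by(\te)$ in total variation. By tightness and continuity in the coefficients, $\by_i'-\by_i(\te')\to0$ in probability as $\te'\to\te$, uniformly in $i$. It remains to let $t\to\infty$.

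\smallskip

(3) Decompose the invariant measure into ergodic components for the time $\tau$ kernel. The Wiener measure is ergodic for the noise part of this kernel. Hence almost every component is a generalized initial condition, and has a finite second moment by (1). By Proposition \ref{prop:dpt}, the law of the solution under such a component is the law of $\bar Y$. The sampled stationary solution is therefore ergodic. The last claim follows from the convergence in total variation of the shifted paths.
\end{proof}

\begin{proposition}\label{prop:dens}
Under Hypothesis \ref{hyp:fam}, the vectors $\by_i(\te)$ and $\bar\by(\te)$ have smooth densities $f_i(\cdot;\te)$ and $\bar f(\cdot;\te)$. These are continuous in $\te$, and bounded uniformly in $i$ and $\te$. As $i\to\infty$ and $\te'\to\te$, $f_i(\cdot;\te')$ converges to $\bar f(\cdot;\te)$ uniformly, together with all its derivatives.
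\end{proposition}

\begin{proof}
By Fourier inversion, Lemma \ref{lem:erg}(2) and dominated convergence, it suffices to show that for every $N$,
\begin{equation}\label{eq:fourier}
\sup_{i\ge1,\,\te\in\Theta}\big|\be\,e^{\mathrm i\,\xi\cdot\by_i(\te)}\big|\le C_N|\xi|^{-N},\qquad\xi=(\xi_0,\ldots,\xi_{d-1})\in(\R^m)^d .
\end{equation}
We may assume that $\delta:=|\xi|^{-1/4}<\min(1,\tau)$. Choose $j$ with $|\xi_j|$ maximal, and set $t=t_{i+j}$ and $\Xi=\xi\cdot\by_i(\te)$. Let $\varphi$ be smooth and supported in $(-1,1)$, with $\varphi(0)=1$. For $l\le m$ define $h^l_s=\varphi((s-t)/\delta)\,e_l$. These paths have bounded total variation, and their H\"older and $\ch$ norms are at most $C/\delta$.

Denote by $\partial_l$ the derivative with respect to $B$ in the direction $h^l$. This direction does not affect $Y$ before $t-\tau$. So Proposition \ref{prop:young}(2) applies on $[t-\tau,t+2\tau]$, and the variable $\cz$ has moments of all orders, uniformly in $i$ and $\te$. We get
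\[
\partial_lY_t=\si(Y_t)e_l+O(\cz\delta^\beta),\qquad\partial_lY_{t'}=O(\cz\delta^\beta)\quad\text{for }t'\in\{t+\tau,t+2\tau\},
\]
where the second relation uses $\int dh^l=0$. Hence the vector $\Gamma=|\xi|^{-1}(\partial_l\Xi)_{l\le m}$ satisfies $|\Gamma|\ge2c_0-C\cz\delta^\beta$ for some $c_0>0$.

Let $\psi$ be a smooth cutoff function, equal to $0$ on $\{|z|\le c_0/2\}$ and to $1$ on $\{|z|\ge c_0\}$. Markov's inequality gives $\be|1-\psi(\Gamma)|\le C_N\delta^N$. In $\be[\psi(\Gamma)e^{\mathrm i\Xi}]$ we use $N$ times the identity
\[
e^{\mathrm i\Xi}=\frac1{\mathrm i|\xi|}\sum_{l=1}^m\frac{\Gamma_l}{|\Gamma|^2}\,\partial_le^{\mathrm i\Xi}
\]
and the Gaussian integration by parts $\be[\partial_lQ]=\be[Q\Lambda_l]$, where $\Lambda_l$ is the element of the first chaos associated with $h^l$. A derivative of order $r\ge1$ of $\Gamma$ is bounded by $C\cz\delta^{-r-1}\le C\cz\delta^{-2r}$. The variable $\Lambda_l$ has standard deviation at most $C/\delta$, and $|\partial_{l'}\Lambda_l|\le C\delta^{-2}$. Therefore
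\[
\big|\be[\psi(\Gamma)e^{\mathrm i\Xi}]\big|\le C_N|\xi|^{-N}\delta^{-2N}=C_N|\xi|^{-N/2}.
\]
Since $N$ is arbitrary, \eqref{eq:fourier} follows.
\end{proof}

\subsection{Consistency of the estimator}

Let $\te_0$ be the true parameter and write $\by_i=\by_i(\te_0)$. Set
\[
\ell_n^{(d)}(\te)=\sum_{i=1}^n\ln f_i(\by_i;\te),\qquad J_{\te_0}(\te)=\int\bar f(z;\te_0)\ln\bar f(z;\te)\,dz\in[-\infty,\infty).
\]
For $d=2$, the function $\ell_n^{(d)}$ is exactly $\tilde\ell_n$ in \eqref{eq:pl}. It attains its maximum on $\Theta$ by Proposition \ref{prop:dens}.

\begin{theorem}\label{thm:cons}
Assume Hypothesis \ref{hyp:fam}. Then $J_{\te_0}(\te_0)$ is finite, and $\te_0$ is the unique maximizer of $J_{\te_0}$. Almost surely, $\ell^{(d)}_n(\te_0)/n$ converges to $J_{\te_0}(\te_0)$, and every sequence of maximizers of $\ell_n^{(d)}$ converges to $\te_0$.
\end{theorem}

\begin{proof}
We follow the scheme of Wald \cite{Wa}. The density $\bar f=\bar f(\cdot;\te_0)$ is bounded and has a second moment, so $\int\bar f|\ln\bar f|<\infty$. For $\te\ne\te_0$, Theorem \ref{thm:ident} gives $\bar f(\cdot;\te)\ne\bar f$. Jensen's inequality then shows that $J_{\te_0}(\te)<J_{\te_0}(\te_0)$.

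\smallskip\noindent
\textit{Lower bound.} Write $f_i=f_i(\cdot;\te_0)$, and notice that $f_i(\by_i)>0$ almost surely. Since $\ln^+x\le(x-1)^+$, Proposition \ref{prop:dpt} gives
\[
\be\ln^+\frac{\bar f(\by_i)}{f_i(\by_i)}\le\int(\bar f-f_i)^+\le Ci^{-1/9}.
\]
The series $\sum_ii^{-1}\ln^+(\bar f/f_i)(\by_i)$ thus converges almost surely. By Kronecker's lemma, the averages of $\ln^+(\bar f/f_i)(\by_i)$ tend to $0$. By Lemma \ref{lem:erg}(3) and Birkhoff's theorem, $\ln\bar f(\by_i)$ is finite from some index on, and its averages from that index converge to $J_{\te_0}(\te_0)$. Hence, almost surely,
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\frac1n\ell_n^{(d)}(\te_0)\ge J_{\te_0}(\te_0).
\end{equation}

\smallskip\noindent
\textit{Upper bound.} Let $\te\in\Theta$ and $\ep>0$. By Proposition \ref{prop:dens} there is a neighborhood $\mathcal U$ of $\te$ such that $f_i(\cdot;\te')\le\bar f(\cdot;\te)+\ep$ for all $\te'\in\mathcal U$ and all large $i$. The finitely many other terms are bounded above. By Lemma \ref{lem:erg}(3), almost surely,
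\[
\limsup_{n\to\infty}\ \sup_{\te'\in\mathcal U}\frac1n\ell_n^{(d)}(\te')\le\int\bar f\,\ln\big(\bar f(\cdot;\te)+\ep\big).
\]
The right side decreases to $J_{\te_0}(\te)$ as $\ep\downarrow0$. Taking $\te=\te_0$ gives the convergence of $\ell^{(d)}_n(\te_0)/n$. For $\te\ne\te_0$ we choose $\ep$ so that the right side is smaller than $J_{\te_0}(\te_0)$. A closed set not containing $\te_0$ is covered by finitely many of these neighborhoods. By \eqref{eq:liminf}, it contains no maximizer of $\ell_n^{(d)}$ for $n$ large, which ends the proof.
\end{proof}

\section{Examples}\label{sec:ex}

We check our hypotheses in the situations of Theorem \ref{thm:intro}, and then give two examples which delimit the result.

\subsection{Symmetric, triangular and planar equations}

If $\si$ is symmetric positive definite, or more generally if $\si+\si^*$ is positive definite, then $v\cdot x$ increases along the orbits of $\si v$ at a rate bounded below. If $\si$ is lower triangular with positive diagonal, the same is true of $v_jx_j$, where $j$ is the first index with $v_j\ne0$. The non-trapping condition holds in both cases.

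For two symmetric positive definite matrices, $\si^{-1}\tilde\si$ is similar to $\si^{-1/2}\tilde\si\si^{-1/2}$. For two lower triangular matrices with positive diagonal, it is again of this form. So the eigenvalue condition of Theorem \ref{thm:ident}(i) holds within each of these two classes. It also holds trivially when $\si$ is known. Notice that any smooth drift and any smooth symmetric positive definite $\si$ can be glued to $(-x,\id)$ outside an arbitrarily large ball.

For $m=1$ non-trapping is obvious. For $m=2$, a bounded forward orbit of the nowhere vanishing field $\si v$ would produce a periodic orbit, by the Poincar\'e--Bendixson theorem. Such an orbit encloses a zero of the field, which is impossible.

\subsection{One observation is not enough}

Let $m=2$ and $a=0$. Let $\omega\not\equiv0$ be a smooth radial function with compact support, and set $x^\perp=(-x_2,x_1)$. Consider
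\[
dY_t=\big(-Y_t+\te\,\omega(Y_t)\,Y_t^\perp\big)\,dt+dB_t,\qquad\te\in[-1,1].
\]
The equation commutes with rotations, so the law of $Y_t$ is radial. A reflection turns $\te$ into $-\te$ and leaves a radial law unchanged. Hence $f(t,\cdot;\te)=f(t,\cdot;-\te)$ for all $t$, and the function $\ell_n$ in \eqref{eq:pl} is even whatever the data. By Theorem \ref{thm:cons}, the maximizer of $\tilde\ell_n$ recovers $\te$ with its sign, at any step $\tau$.

\subsection{A parameter which Brownian noise cannot reveal}

With the same $\omega$, let $\si_\te(x)$ be the rotation of the plane by the angle $\te\,\omega(x)$, and consider
\[
dY_t=-Y_t\,dt+\si_\te(Y_t)\,dB_t,\qquad\te\in[-1,1].
\]
For a Brownian motion $B$ and It\^o integrals, $\int\si_\te(Y)\,dB$ is again a Brownian motion. The law of the whole path is then independent of $\te$. For every $H>1/2$, Theorems \ref{thm:ident} and \ref{thm:cons} show that the law of three consecutive observations determines $\te$, and that the maximizer of $\ell_n^{(3)}$ is strongly consistent.

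\end{document}
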